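\documentclass[11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Zn}{\mathbb Z_n}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\setlist{leftmargin=*,topsep=0.2em,itemsep=0.1em}

\title{Dense attention is not the ceiling for routed sparse attention\\[0.3em]
\large What a per-layer quantile lets a decoder compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uncertainty-gated router of \citet{rossi} gives extra key blocks to the query tiles whose top-$k$ cutoff margin falls below a per-layer quantile. It is evaluated with dense causal attention as its ceiling. We show that dense attention does not bound what the routed model can compute. The quantile is taken over the whole prompt, so late tiles can use it to send a number to early ones. For every $L$ we give a pointer-chasing task on $N$ tokens that a \emph{four-layer} routed decoder of polylogarithmic width solves exactly, while every $L$-layer dense decoder of width $N^{c/L^2}$ has vanishing accuracy. At polylogarithmic width the gap is four layers against $\Omega(\sqrt{\log N/\log\log N})$. We also prove lower bounds against routed decoders themselves, although they are not causal. If the question is short, or if many questions are asked at once, routing does not save a single layer on this task, whereas three bidirectional layers suffice. All bounds are unconditional and hold on random inputs.
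\end{abstract}

\section{Introduction}

Block-sparse attention lets each tile of queries read a few blocks of keys. \citet{rossi} makes the number of blocks adaptive. Each tile computes from its sorted block scores the margin
\begin{equation}\label{eq:sigma}
\sigma=\frac{s_{(k-1)}-s_{(k)}}{s_{(0)}-s_{(k)}},
\end{equation}
and the fraction $q$ of tiles with the smallest head-averaged margins read $\rho k$ blocks in place of $k$. Each query still reads a subset of what it would read under dense causal attention. It is therefore natural to treat the dense model as the ceiling, as that paper does: its paired-recall metric counts only the items that the dense model gets right.

The mask does not cover the whole computation, however. Whether a tile is in the bottom $q$-fraction depends on the tiles after it. Can this dependence make a routed decoder more powerful than every dense one? If so, does it remove the handicap of the causal mask altogether?

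\textbf{This paper.} The answers are yes and no. Both come from one task, a variant of Rossi's Pointer-Chase Haystack in which each of $h$ hops needs a hint supplied by the question. The question comes last, so a dense decoder cannot work ahead and spends a layer on every hop. A routed decoder can send the question back through the quantile and then check all possible paths in parallel.

\textbf{The gain comes from the quantile.} Our dense lower bound also covers plain top-$k$ selection and gating by a fixed threshold on $\sigma$. Our construction works with either of Rossi's scoring backbones, and it uses the quantile in its first layer only.

\textbf{Contributions.}
\begin{enumerate}
\item A separation in which sparse attention is the stronger model. Four routed layers solve the $h$-hop task, and $h-1$ dense layers of much larger width almost always fail (Theorem~\ref{thm:main}).
\item A limit on the backward channel. The last $M$ tiles of a prompt can send at most $\log_2(M+1)$ bits per routed layer to the rest, and our construction attains this. A short question therefore gives the router no advantage on the task (Theorem~\ref{thm:short}).
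\item An exact depth bound for routed decoders. On a batch of questions they need $h$ layers, as dense decoders do, while an encoder needs at most three (Theorem~\ref{thm:batch}).
\end{enumerate}

\section{Background and related work}

\subsection{Routed decoders}\label{sec:model}

Fix integers $B\ge1$, $k\ge2$, $\rho\ge2$ and a fraction $q\in(0,1)$. Implicit constants may depend on these four numbers. Logarithms are binary, and $[m]=\{0,\dots,m-1\}$. An input of $N=BT$ tokens is divided into blocks $0,\dots,T-1$ of $B$ tokens. A block is called a \emph{tile} when we think of its queries.

Each position starts with a state determined by its index and symbol. A layer has $H$ heads. In each head, a position computes from its state a query, a key and a value with $d$ coordinates, each a multiple of $2^{-p}$ in $[-2^p,2^p]$. The head output is the exact softmax average of the values that the position reads, rounded to the nearest point of the same grid with ties rounded up. The new state is a function of the old state and the $H$ outputs, and answers are functions of final states. All these position-wise maps are arbitrary and may depend on the position. The \emph{width} is $D=Hdp$. We omit the factor $d^{-1/2}$ from the logits. It plays no role in the lower bounds, and in the constructions it is absorbed by taking $d$ a power of four and rescaling the queries.

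In a \emph{dense} layer, position $i$ reads all positions $j\le i$. Sparse layers follow \citet[Appendix~A]{rossi}. The \emph{candidates} of tile $t$ are blocks $1,\dots,t-1$. A query $y$ scores a block with keys $z^1,\dots,z^B$ by mean pooling, $B^{-1}\sum_i\langle y,z^i\rangle$, or by the Quest bound $\sum_j\max_i y_jz^i_j$ \citep{quest}. A tile's score is the maximum over its queries. In each head the candidates are sorted as $s_{(0)}\ge s_{(1)}\ge\cdots$, with ties going to the earlier block. The margin is \eqref{eq:sigma}, or $0$ if there are at most $k$ candidates or the denominator vanishes. Its mean over heads is $\bar\sigma[t]$.

Each head reads block $0$, the tile's own block under the causal mask, and its best $k$ candidates. If the tile is \emph{triggered}, it reads its best $\rho k$ candidates. (Thus our $k$ excludes the two forced blocks.) We distinguish two trigger rules.
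\begin{itemize}
\item In a \emph{fixed-threshold} layer, $t$ is triggered if $\bar\sigma[t]$ is at most a given constant. A negative constant gives plain top-$k$.
\item In a \emph{routed} layer, $t$ is triggered if $\bar\sigma[t]$ is at most the $\lceil qT\rceil$-th smallest of $\bar\sigma[0],\dots,\bar\sigma[T-1]$.
\end{itemize}
A \emph{decoder} is any stack of dense, fixed-threshold and routed layers. It is \emph{unrouted} if it has no routed layer. An \emph{encoder} has dense layers without the causal mask.

\subsection{Routers that look ahead}

It is well known that ranking tokens across a sequence breaks causality. The issue arises in expert-choice routing \citep{zhou} and Mixture-of-Depths \citep{raposo}. \citet{wang} discuss the resulting leakage during training, and \citet{sun} bound from below the advice that a causal mechanism needs to reproduce expert-choice assignments. Those works concern the leakage of tokens that the model is meant to predict. Here the quantile sees only the prompt, all of which the last position may read anyway, so any advantage is computational.

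The separations we know between sparse and full attention favour full attention \citep{ye,ding}. Question order is known to matter empirically \citep{ok}, and provably for recurrent and linear-attention models \citep{koz}, on a task that one softmax layer solves.

\subsection{Lower bounds for decoders}

The closest work is that of \citet{cpw}. They prove that an $L$-layer dense decoder of width at most $N^{2^{-4L}}$ errs on some input of a sequential composition task, which an encoder solves in $O(\log L)$ layers. We take two ideas from them. One is the layout: tables of decreasing size, followed by a question that affects every hop. The other is an induction over families of indistinguishable inputs, in which the next layer's queries do not depend on the most recently varied table.

Their theorem does not apply here. Our question occupies polynomially many tokens, our decoders need not be causal, and removing the quantile requires an exponentially small failure probability. Proposition~\ref{prop:tail} supplies such a bound using the coupling inequality of \citet{marton}. We know of no earlier depth separation or depth lower bound for decoders with a sequence-level router.

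\section{Method}\label{sec:method}

We define the task and then build the four-layer decoder. The lower bounds are proved in the appendices.

\subsection{Step 1: a pointer chase with hints}

Throughout, $K$ is a sufficiently large power of two, $2\le h\le K^{1/100}$, and $n=K^h$. A \emph{question} is a tuple $u=(u_1,\dots,u_h)$ with $u_1\in[n^{h+1}]$ and $u_2,\dots,u_h\in[K]$. There are $W=n^{h+2}/K$ questions, which we identify with the integers in $[W]$. Put $J=\log W$.

For $1\le r\le h$, let $\mathcal A_r$ be the set of \emph{addresses} $(u_1,x_1,u_2,\dots,x_{r-1},u_r)$ with all $x_j\in\Zn$. Table $r$ is a function $Z_r:\mathcal A_r\to\Zn$. The answer to $u$ is $x_h$, where
\begin{equation}\label{eq:chase}
x_r=Z_r(u_1,x_1,\dots,x_{r-1},u_r),\qquad r=1,\dots,h.
\end{equation}
The table sizes $A_r=|\mathcal A_r|$ satisfy
\begin{equation}\label{eq:sizes}
A_1=n^{h+1}=KW/n,\qquad A_{r+1}=nKA_r,\qquad A_2=K^2W.
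\end{equation}

Every block of the prompt consists of $B$ copies of one symbol. The prompt lists $k+2$ blank blocks, the tables $Z_h,\dots,Z_1$ with one entry per block, $n^{h+1}$ blank \emph{scratch} blocks, and finally one of three endings.
\begin{itemize}
\item \emph{Weighted.} For $j=J-1,\dots,0$, binary digit $j$ of $u$ is written in $2^j$ consecutive blocks. Of these $W-1$ blocks, exactly $u$ hold a one. The last position answers.
\item \emph{Short.} Any fixed encoding of $u$ is written in $M<K$ blocks. The last position answers.
\item \emph{Batch.} There are $n$ questions, one per block. The last position of each block answers its question.
\end{itemize}
In all cases $A_h\le T\le3A_h$ and $A_h=K^{2h^2+h-1}$, so
\begin{equation}\label{eq:N}
K^{2h^2}\le N\le K^{3h^2},\qquad \log N\le K^{1/40}.
\end{equation}

For the rest of this section the ending is weighted. We use $H=h$ and $d,p=O(\log N)$. All positions of a block will hold the same query, key and value, so both backbones score a block by its logit.

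\subsection{Step 2: a tile can set its margin and observe its trigger}

In layer~1 all heads act alike. Tile $t$ uses the query $(1,\theta_t)$, where $\theta_t\in[0,1]$ is chosen in Step~3. The keys are
\[
(1,0)\text{ on block }1,\qquad (0,1)\text{ on blocks }2,\dots,k,\qquad (0,0)\text{ on block }k+1,\qquad(-1,0)\text{ elsewhere}.
\]
For $t\ge k+2$, the best $k+1$ candidates are blocks $1,\dots,k+1$ in this order, with scores $1,\theta_t,\dots,\theta_t,0$. Hence $\bar\sigma[t]=\theta_t$. The first $k+2$ tiles have margin $0$.

Give block $k+1$ the value $1$ and every other block the value $0$. If tile $t\ge k+2$ is not triggered, its output is $0$. If it is triggered, its output before rounding is at least $1/(e(\rho k+2))$, and it remains positive after rounding. So the tile learns whether it was triggered.

\subsection{Step 3: the quantile counts}

Let $c=\lceil qT\rceil$. For $i\in[W]$, call tile $k+2+i$ \emph{receiver} $i$. The receivers lie inside table $h$. Choose the margins as follows.
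\begin{itemize}
\item Receiver $i$ takes $\theta=(i+1)/(2W)$.
\item A question tile takes $\theta$ equal to the bit it holds.
\item Among the other tiles $t\ge k+2$, a fixed set of $c-W-k-2$ take $\theta=0$ and the rest take $\theta=1$.
\end{itemize}
The last choice requires $W+k+2\le c\le T-W+1$, which holds because $T\ge K^2W$.

\begin{lemma}[the question travels backwards]\label{lem:count}
In layer~1, receiver $i$ is triggered if and only if $i\le u$.
\end{lemma}
\begin{proof}
The number of tiles with margin $0$ is $(k+2)+(c-W-k-2)+(W-1-u)=c-1-u$. The receivers come next in sorted order, and all remaining margins equal $1$. So the $c$-th smallest margin is that of receiver $u$.
\end{proof}

\subsection{Step 4: check every path at once}

\begin{lemma}[lookup]\label{lem:lookup}
Suppose that a head has $0/1$ values and that, for some tile, one visible block has a logit exceeding those of all other visible blocks by at least $\Lambda=\lceil\ln 8N\rceil$. Then every position of the tile recovers that block's value, in a layer of any kind.
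\end{lemma}
\begin{proof}
The block is read, since it is either forced or the best candidate. The other blocks have total softmax weight at most $Ne^{-\Lambda}\le1/8$. For $p\ge2$ rounding adds at most $1/8$, so thresholding each coordinate at $1/2$ recovers the value.
\end{proof}

In particular, a tile can read any visible block whose index it knows. Use the binary digits of the block index, written as $\pm1$, as the key, and $\Lambda$ times the desired key as the query. Tiles ignore the outputs of heads they do not need. The remaining layers are as follows.
\begin{description}
\item[Layer 2.] Receiver $i$ has key $i+1$ if it was triggered in layer~1, and its value is the binary expansion of $i$. All other keys are $0$. With query $\Lambda$, every scratch tile learns $u$ by Lemmas~\ref{lem:count} and~\ref{lem:lookup}.
\item[Layer 3.] Index the first $n^h$ scratch tiles by $x\in\Zn^h$. In head $r$, tile $x$ reads $Z_r(u_1,x_1,\dots,x_{r-1},u_r)$ and compares it with $x_r$. By \eqref{eq:chase}, exactly one tile passes all $h$ comparisons.
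\item[Layer 4.] That tile has key $1$ and the digits of $x_h$ as its value, and all other keys are $0$. The last tile reads the answer with query $\Lambda$.
\end{description}
This decoder is correct on every input and has width $O(h\log^2N)$. Its position-wise maps only copy, add and compare binary numbers, so they have circuits of size polylogarithmic in $N$.

\begin{remark}[other upper bounds]\label{rem:upper}
A tile that holds a whole question can follow \eqref{eq:chase} with one lookup per layer. So $h$ dense or top-$k$ layers solve the batch ending and the one-block ending. The weighted ending takes one more layer, with $J$ heads, to collect the digits. An encoder solves each of these in three layers: the scratch tiles read the question directly and then run layers~3 and~4. For a batch, each question uses its own $n^h$ scratch tiles, and the successful tile uses the index of its question as its key. All these models have width $O(\log^3N)$.
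\end{remark}

\section{Results}

\subsection{Setup}

Table entries and questions are independent and uniform. \emph{Accuracy} is the expected fraction of questions answered correctly. The lower bounds allow width up to $K^{1/3}$, which by \eqref{eq:N} exceeds the width of every construction above.

\begin{table}[h]
\centering\small
\caption{Layers needed for accuracy $1/2$ at width $K^{1/3}$, for fixed $h$ and large $K$.}
\begin{tabular}{lccc}
\toprule
ending & unrouted decoder & decoder with routing & encoder\\
\midrule
weighted & $h$ or $h+1$ & $\le\mathbf 4$ & $\le3$\\
one block holding $u$ & $h$ & $h$ & $\le3$\\
batch & $h$ & $h$ & $\le3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Routed against dense}

\begin{theorem}[the router exceeds dense attention]\label{thm:main}
On the weighted ending:
\begin{enumerate}[label=(\alph*)]
\item with either backbone, a decoder of four routed layers and width $O(h\log^2N)$ has accuracy $1$;
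\item every unrouted decoder with fewer than $h$ layers and width at most $K^{1/3}$ has accuracy at most $2K^{-1/5}$.
\end{enumerate}
\end{theorem}

Part (a) was proved in Section~\ref{sec:method}. Part (b) and the next two theorems are proved in Appendix~\ref{app:routed}.

\textbf{Read.} For a fixed depth $L$, take $h=L+1$. By \eqref{eq:N}, dense decoders of width $N^{1/(9h^2)}$ have accuracy at most $2N^{-1/(15h^2)}$. For width $(\log N)^C$ with $C$ fixed, take $h=\lfloor K^\delta\rfloor$ with $\delta=\min\{1/100,1/(9C)\}$. Then $(\log N)^C\le K^{1/3}$ for large $K$, and $h=\Theta(\sqrt{\log N/\log\log N})$. Thus no constant number of dense layers simulates four routed ones, even with a polynomial increase in width.

\subsection{When the advantage disappears}

The weighted ending uses $W-1$ tiles to send one of $W$ messages. One routed layer cannot do better.

\begin{observation}[capacity of the quantile]\label{obs:capacity}
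Fix all but the last $M$ blocks of the input to a decoder with $R$ routed layers. As those $M$ blocks vary, the earlier tiles' triggers and states, in all layers together, take at most $(M+1)^R$ values.
\end{observation}
\begin{proof}
Consider a routed layer, and fix the earlier tiles' triggers in the preceding routed layers. This fixes their states and hence their margins $v_1\le\dots\le v_{T-M}$. Extend this sequence by $-\infty$ on the left and $+\infty$ on the right, and let $c=\lceil qT\rceil$. The threshold lies between $v_{c-M}$ and $v_c$. So the triggered earlier tiles are those with margin at most $v_i$, for one of the $M+1$ indices $c-M\le i\le c$. Induct over the routed layers.
\end{proof}

This does not by itself give a lower bound, since tiles within the tables can also signal to each other through the quantile. The next two theorems allow for that.

\begin{theorem}[short questions]\label{thm:short}
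On a short ending of $M$ blocks, every decoder with fewer than $h$ layers, $R$ of them routed, and width at most $K^{1/3}$ has accuracy at most $2(M+1)^{2R}K^{-1/5}$.
\end{theorem}

\begin{theorem}[many questions]\label{thm:batch}
On the batch ending, every decoder with fewer than $h$ layers and width at most $K^{1/3}$ has accuracy at most $2K^{-1/10}$, however many of its layers are routed.
\end{theorem}

\textbf{Read.} For fixed $h$, Theorem~\ref{thm:short} shows that a single question must occupy $N^{\Omega(1)}$ tokens before routing saves even one layer. A long ending is therefore necessary in Theorem~\ref{thm:main}. Theorem~\ref{thm:batch} and Remark~\ref{rem:upper} show that each additional layer strictly increases the power of routed decoders. They also separate three encoder layers from $\Omega(\sqrt{\log N/\log\log N})$ routed layers at polylogarithmic width.

\subsection{Limitations}

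\begin{enumerate}
\item \textbf{Designed weights.} The results concern expressive power at very large $N$. They do not show that a pretrained model uses this channel, and we do not offer them as an explanation of the gains measured by \citet{rossi}.
\item \textbf{Prefill and precision.} The question must be in the same routed pass as the tables, and the construction compares margins to $\Theta(\log N)$ bits.
\item \textbf{Sharpness.} The depth bounds are exact or within one layer, but we do not claim that the exponent $1/L^2$ is optimal. We have not proved that, at bounded depth, two routed layers can do something that one routed layer and any constant number of dense layers cannot.
\end{enumerate}

\section*{Conclusion}

A per-layer quantile lets $M$ late tiles send $\log(M+1)$ bits to the start of the prompt. One such message can replace an unbounded number of dense causal layers. The channel is too narrow to serve a large batch of questions, and there the routed decoder again needs one layer per hop. Replacing the quantile by a threshold fixed in advance closes the channel.

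\appendix

\section{A tail bound for decoders with local triggers}\label{app:local}

\subsection{The idea}

We replace each table in turn by $n$ alternatives, which are close to the $n$ cyclic shifts of a random table. The alternatives for table $r$ are chosen so that later tiles cannot tell them apart in $r-1$ layers. In layer $r$ those tiles ask the same queries under all $n$ alternatives, so what they learn about earlier tables has a short description. This leaves enough entropy in table $r+1$ to repeat the step. At the end the output is the same for all alternatives of table $h$, while the answer runs through almost all of $\Zn$.

\subsection{Setting}

Call the scratch blocks and the ending the \emph{suffix}. Divide the tiles into intervals called \emph{segments}. Each table is a segment, with the initial blanks attached to table $h$. The scratch blocks form a segment, and the ending is divided in any fixed way.

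A \emph{local} decoder has dense and sparse layers as in Section~\ref{sec:model}, but in each sparse layer the triggers in a segment are an arbitrary fixed function of the margins $\bar\sigma$ in that segment. Unrouted decoders are local. By induction over layers, the states of a segment depend only on the input up to the end of that segment.

A \emph{test} consists of a list of suffixes of equal length and at most $W$ \emph{probes}. A probe specifies a listed suffix, a position in it and a question. It is \emph{correct} on tables $Z=(Z_1,\dots,Z_h)$ if, on these tables and that suffix, the output at that position is the answer to that question. Let $X(Z)$ be the number of distinct questions that have a correct probe. A \emph{view} of the test is a suffix tile together with the content of a listed suffix up to the end of that tile's segment.

We write $\Ent$ for Shannon entropy and use the following inequality of \citet{marton}. If $P$ is any law on $\Zn^A$ and $U$ is the uniform law, then there is a coupling of $Y\sim U$ and $Y'\sim P$ with
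\begin{equation}\label{eq:marton}
\frac1A\,\E\,\#\{\alpha:Y(\alpha)\ne Y'(\alpha)\}\le\sqrt{\frac{\KL(P\|U)}{2A}}.
\end{equation}
It holds with the divergence in nats, and hence also in bits.

\subsection{Statement and proof}

\begin{lemma}[one summary serves $n$ scenarios]\label{lem:summary}
Cut the input between two segments. Fix a layer and a tile $t$ after the cut. Suppose we are given $n$ scenarios, each specifying the states entering the layer from the cut to the end of $t$, and that the states of $t$ agree in all of them. The states before the cut are unknown and common to all scenarios. Then there is a summary of $O(D\log N)$ bits, depending on those states and the scenarios, which together with the scenarios determines the head outputs of $t$ in each scenario. For a sparse layer it determines $\bar\sigma[t]$ and the outputs for both values of the trigger.
\end{lemma}
\begin{proof}
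\emph{Sparse layer.} For each head, record the indices, keys and values of block $0$ and of the best $\rho k$ candidates before the cut. These do not depend on the scenario, because the queries of $t$ do not. Each of the best $\rho k\ge k+1$ candidates overall is either recorded or after the cut. So the margin and both outputs are determined. The record has $O(H\log T+Hdp)$ bits.

\emph{Dense layer.} Fix a position of $t$, a head and a coordinate. In scenario $a$ the unrounded output is $(f+f_a)/(g+g_a)$. Here $f$ and $g\ge0$ are the contributions to the softmax numerator and denominator from before the cut, and $f_a$ and $g_a>0$ are known. All $n$ rounded outputs are determined by the signs of $f+f_a-\omega(g+g_a)$, where $\omega$ ranges over the midpoints of the grid. These functions define $\lambda\le n2^{2p+1}$ lines in the $(f,g)$-plane. An arrangement of $\lambda$ lines has at most $2\lambda^2+1$ faces of all dimensions, so the face containing $(f,g)$ can be named with $O(p+\log n)$ bits. There are $BHd$ choices of position, head and coordinate.
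\end{proof}

\begin{proposition}[tail bound]\label{prop:tail}
Fix a local decoder with fewer than $h$ layers and width $D\le K^{1/3}$, and a test with at most $KW$ views. For uniform tables,
\[
\Prob\bigl[X(Z)\ge K^{-1/5}W\bigr]\le2^{-\Delta},\qquad \Delta:=K^{-1/2}A_1=\sqrt K\,W/n.
\]
\end{proposition}

\begin{proof}
Add idle layers so that there are exactly $h-1$. Let $\mu$ be the uniform law on any set of table tuples of density at least $2^{-\Delta}$. It suffices to show that $\E_\mu X<K^{-1/5}W$. Draw $Z\sim\mu$. By the chain rule, the nonnegative numbers $A_r\log n-\Ent(Z_r\mid Z_{r+1},\dots,Z_h)$ sum to at most $\Delta$, so each is at most $\Delta$.

\emph{The induction.} At stage $r$ we construct random tables $Y_r$ and $Z_r^b$ for $b\in\Zn$. For $a\in\Zn^r$ write
\[
Z^{a}=(Z_1^{a_1},\dots,Z_r^{a_r},Z_{r+1},\dots,Z_h).
\]
For $r<h$ we also construct a record $\Pi_r$, which includes all the tables constructed so far. We maintain three properties.
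\begin{enumerate}[label=(\roman*)]
\item Each $Z^a$ with $a\in\Zn^r$ has law $\mu$.
\item Almost surely, on tables $Z^a$ and any listed suffix, the states after layers $0,\dots,r$ in tables $r,\dots,1$ and in the suffix are a fixed function of $\Pi_r$, $a$ and the suffix.
\item $\Pi_r$ is a string of fixed length at most $K^{-1/2}A_{r+1}$.
\end{enumerate}
They hold for $r=0$ with the empty record.

\emph{Choosing the alternatives.} Let $1\le r\le h$. Put $G=(\Pi_{r-1},Z_{r+1},\dots,Z_h)$, and let $P_G$ be the conditional law of $Z_r$ given $G$. By (iii),
\[
\E\KL(P_G\|U)=A_r\log n-\Ent(Z_r\mid G)\le\Delta+\Ent(\Pi_{r-1})\le2K^{-1/2}A_r.
\]
For each value of $G$ fix a coupling $(Y,Y')$ of $U$ and $P_G$ satisfying \eqref{eq:marton}. Draw $Y_r$ uniformly and independently of everything so far. For each $b\in\Zn$, draw $Z_r^b$ from the conditional law of $Y'$ given $Y=Y_r+b$, where $b$ is added to every entry.

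Given $G$, the table $Y_r+b$ is uniform. Hence $(G,Z_r^b)$ has the same law as $(G,Z_r)$. Also, by \eqref{eq:marton} and Jensen's inequality, the set
\begin{equation}\label{eq:mismatch}
\mathcal M_r=\{(\alpha,b):Z_r^b(\alpha)\ne Y_r(\alpha)+b\}
\quad\text{satisfies}\quad
\frac{\E|\mathcal M_r|}{nA_r}\le K^{-1/4}.
\end{equation}
All tables of $Z^a$ other than the $r$-th are functions of $G$, so (i) passes from stage $r-1$ to stage $r$. Property (ii) at stage $r-1$ is an almost sure identity in the variables $(G,Z_r)$. It therefore remains true with $Z_r^b$ in place of $Z_r$. This gives:
\begin{quote}
$(*)$ For $a\in\Zn^r$, the states after layers $0,\dots,r-1$ of all tiles following table $r$ are determined by $\Pi_{r-1}$, $(a_1,\dots,a_{r-1})$ and the suffix. They do not depend on $a_r$.
\end{quote}

\emph{Extending the record.} If $r<h$, form $\Pi_r$ by appending three items to $\Pi_{r-1}$.

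First, append $Y_r$ and all $Z_r^b$. This takes $(n+1)A_r\log n$ bits.

Second, for each $b$, append the head outputs of table $r$ in layers $1,\dots,r$ when its content is $Z_r^b$. By locality they do not depend on the later tables or the suffix. This takes $O(nA_rhD)$ bits and determines the states of table $r$ through layer $r$.

Third, cut the input just before table $r$. Take a tile $t$ following table $r$, a choice of $(a_1,\dots,a_{r-1})$ and a listed suffix. The $n$ values of $a_r$ give $n$ scenarios for layer $r$. They are known from $(*)$ and the first two items, and by $(*)$ they agree on $t$. The states before the cut depend only on $Z_{r+1},\dots,Z_h$. So Lemma~\ref{lem:summary} applies, and we append its summary.

By locality, for a tile in table $j<r$ this summary depends on our choices only through $(a_j,\dots,a_{r-1})$. For a suffix tile it depends only on $(a_1,\dots,a_{r-1})$ and the view. We store each summary once. By \eqref{eq:sizes}, their number is at most
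\[
\sum_{j<r}A_jn^{r-j}+KWn^{r-1}
= A_r\sum_{j<r}K^{j-r}+\frac{A_2n^{r-1}}{K}
\le\frac{2A_{r+1}}K .
\]

In a dense layer the summaries give all head outputs after table $r$. In a sparse layer they give every margin in each segment there, hence the triggers, and hence the head outputs. This proves (ii).

Since $h,\log n\le\log N$, the three items have $O(D\log N)\,A_{r+1}/K$ bits in total. These bounds grow geometrically in $r$, so the same estimate holds for all of $\Pi_r$. As $D\log N\le K^{1/3+1/40}$, property (iii) follows for large $K$.

\emph{Counting correct probes.} Fix an outcome of all $h$ stages. For a question $u$ and $a\in\Zn^h$, define addresses by
\[
\alpha_1=u_1,\qquad \alpha_{r+1}=\bigl(\alpha_r,\;Y_r(\alpha_r)+a_r,\;u_{r+1}\bigr).
\]
Call $(u,a)$ \emph{clean} if $(\alpha_r,a_r)\notin\mathcal M_r$ for every $r$. If $(u,a)$ is uniform, then by induction $(\alpha_r,a_r)$ is uniform on $\mathcal A_r\times\Zn$. So the fraction of pairs that are not clean is at most $\sum_r|\mathcal M_r|/(nA_r)$.

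For a clean pair, the chase \eqref{eq:chase} in $Z^a$ visits $\alpha_1,\dots,\alpha_h$, and its answer is $Y_h(\alpha_h)+a_h$. The address $\alpha_h$ does not depend on $a_h$. By $(*)$ with $r=h$, neither does the output at any probe. Thus, given a probe with question $u$ and given $a_1,\dots,a_{h-1}$, at most one value of $a_h$ makes $(u,a)$ clean and the probe correct. There are at most $W$ probes, so
\[
\frac1{n^h}\sum_{a\in\Zn^h}X(Z^a)\le W\sum_{r=1}^h\frac{|\mathcal M_r|}{nA_r}+\frac Wn .
\]
Taking expectations and using (i) and \eqref{eq:mismatch} gives $\E_\mu X\le W(hK^{-1/4}+1/n)<K^{-1/5}W$.
\end{proof}

\section{From local triggers to the quantile}\label{app:routed}

\subsection{Unrouted decoders}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Make the copies of each digit a segment. List all $W$ weighted suffixes, each with a probe for its question at the last position. Each scratch tile has one view. The $2^j$ tiles of digit $j$ have $2^{J-j}$ views each, since only digits $J-1,\dots,j$ have appeared. There are therefore $n^{h+1}+JW\le KW$ views. By Proposition~\ref{prop:tail}, the accuracy is $\E X/W\le K^{-1/5}+2^{-\Delta}\le2K^{-1/5}$.
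\end{proof}

\subsection{Quotas}

For the short and batch endings, make the whole ending one segment, so that there are $h+2$ segments. A \emph{quota vector} $\nu$ assigns to each routed layer and each segment an integer between $0$ and the number of tiles in the segment. The \emph{$\nu$-decoder} replaces the quantile rule by triggering that many tiles of smallest margin in each segment, with ties broken by position. It is local.

\begin{lemma}[guessing the quotas]\label{lem:quota}
For a decoder with fewer than $h$ layers there are at most $Q=2^{K^{1/10}}$ quota vectors. On each input the decoder agrees with the $\nu$-decoder, where $\nu$ lists the numbers of tiles that it triggers on that input.
\end{lemma}
\begin{proof}
There are at most $(T+1)^{h(h+2)}$ vectors, which is at most $Q$ by \eqref{eq:N} and $h\le K^{1/100}$. Within a segment, the tiles with margin at most a given threshold form an initial part of the sorted order. So the two computations agree layer by layer.
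\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
List the suffixes of all $W$ questions, with one probe each. There are at most $n^{h+1}+MW\le KW$ views. By Proposition~\ref{prop:tail} and a union bound, with probability at least $1-Q2^{-\Delta}$ the tables are such that every $\nu$-decoder answers fewer than $K^{-1/5}W$ questions correctly.

Fix such tables and let the question vary. By Observation~\ref{obs:capacity}, the trigger counts outside the ending take at most $(M+1)^R$ values. The counts in the ending also take at most $(M+1)^R$ values. By Lemma~\ref{lem:quota}, the decoder is thus correct on at most $(M+1)^{2R}K^{-1/5}W$ questions. Finally, $Q2^{-\Delta}\le K^{-1/5}$ because $\Delta\ge\sqrt K$.
\end{proof}

\subsection{Batches}

For a batch we show that each local decoder succeeds so rarely that we can sum over all quota vectors. The passage from many batches to one is a standard moment argument.

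\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Put $\gamma=K^{-1/10}$ and $S=W/n$, so that $\Delta=\sqrt K S$. Fix a $\nu$-decoder. Say that it \emph{wins} on an input if it answers at least $\gamma n$ of the $n$ questions correctly.

Draw one tuple of tables and $S$ independent batches. These batches define a test with $W$ probes and at most $n^{h+1}+W\le KW$ views. If the decoder wins on all $S$ batches, then at least $\gamma W$ probes are correct, and one of the following holds.
\begin{itemize}
\item $X(Z)\ge\gamma^2W$. The test is independent of the tables, so by Proposition~\ref{prop:tail} this has probability at most $2^{-\Delta}$.
\item Some set of at most $\gamma^2W$ questions contains at least $\gamma W$ of the $W$ independent draws. There are at most $(e/\gamma^2)^{\gamma^2W}$ such sets. By the Chernoff bound, each contains that many draws with probability at most $(e\gamma)^{\gamma W}$. For large $K$ the total is at most
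\[
\bigl[(e/\gamma^2)^{\gamma}\,e\gamma\bigr]^{\gamma W}\le2^{-\gamma W}\le2^{-\Delta},
\]
where the last step uses $\gamma n\ge\sqrt K$.
\end{itemize}
Jensen's inequality now gives
\[
\Prob[\text{win}]^S\le\E\bigl[\Prob[\text{win}\mid Z]^S\bigr]\le2\cdot2^{-\sqrt KS},
\]
so $\Prob[\text{win}]\le2^{1-\sqrt K}$. By Lemma~\ref{lem:quota}, the original decoder wins with probability at most $Q\,2^{1-\sqrt K}\le\gamma$. When it does not win, it answers less than a fraction $\gamma$ of the questions correctly. Its accuracy is therefore at most $2\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2024)]{cpw}
L.~Chen, B.~Peng and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

\bibitem[Ding(2026)]{ding}
Y.~Ding. Average-case lower bounds for sparse-attention LLMs (or: why open-source LLMs are falling behind?). arXiv:2611.39147, 2026.

\bibitem[Kozachinskiy et~al.(2026)]{koz}
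A.~Kozachinskiy, V.~Opazo and F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

\bibitem[Marton(1986)]{marton}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3):445--446, 1986.

\bibitem[Ok and Lee(2026)]{ok}
H.~Ok and J.~Lee. Lost in the prompt order: revealing the limitations of causal attention in language models. arXiv:2601.14152, 2026.

\bibitem[Raposo et~al.(2024)]{raposo}
D.~Raposo et~al. Mixture-of-Depths: dynamically allocating compute in transformer-based language models. arXiv:2404.02258, 2024.

\bibitem[Rossi(2026)]{rossi}
T.~Rossi. Uncertainty-gated selection for block-sparse attention. arXiv:2607.07724, 2026.

\bibitem[Sun et~al.(2026)]{sun}
H.~Sun, Y.~Liu, Y.~Wu and L.~Sun. Expert threshold routing for autoregressive language modeling with dynamic computation allocation and load balancing. arXiv:2603.11535, 2026.

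\bibitem[Tang et~al.(2024)]{quest}
J.~Tang, Y.~Zhao, K.~Zhu, G.~Xiao, B.~Kasikci and S.~Han. Quest: query-aware sparsity for efficient long-context LLM inference. In \emph{ICML}, 2024.

\bibitem[Wang et~al.(2024)]{wang}
L.~Wang, H.~Gao, C.~Zhao, X.~Sun and D.~Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

\bibitem[Ye et~al.(2026)]{ye}
X.~Ye, X.~He, C.~Liao, C.~Wu and P.~Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.

\bibitem[Zhou et~al.(2022)]{zhou}
Y.~Zhou et~al. Mixture-of-experts with expert choice routing. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
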